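# Accurate MapReduce Clustering without the Doubling Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mazzetto, Pietracaprina and Pucci showed that $k$-median and $k$-means on $n$ points can be approximated in 3 MapReduce rounds almost as well as sequentially. Their local memory is $O(n^{2/3}k^{1/3}(c/\epsilon)^{2D}\log^2 n)$, where $D$ is the doubling dimension. We remove the dependence on $D$. For fixed $\epsilon,\delta>0$ and *every* metric, a randomized algorithm computes a $(1+2/e+\epsilon)$-approximation for $k$-median in $O(1/(\epsilon\delta^2))$ rounds, with local memory $O(kn^\delta)$ and linear aggregate memory. Reducers run in polynomial time if the last one gets $(k\log n)^{O(1)}$ extra words. The ratio matches the best known polynomial-time sequential one. For $k$-means the same method gives $5+\epsilon$. We also improve the original bound in its own setting: 3 rounds suffice with local memory $O(n^{1/3}k^{2/3}(8/\epsilon)^D\log n)$.

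## 1 Introduction

Center-based clustering summarizes a dataset by a few representatives. Given a set $P$ of $n$ points of a metric space, the $k$-median problem asks for $k$ centers in $P$ that minimize the total distance from the points to their nearest centers. The $k$-means problem uses squared distances instead. When $P$ does not fit on one machine, the goal is a MapReduce algorithm with few rounds, small local memory and the accuracy of a sequential algorithm.

The usual strategy is to gather a small *coreset* on one machine and solve the problem there. Such a summary must estimate the cost of every solution, and it must also contain good centers. Sampling meets the first requirement in every metric. To our knowledge, the second has been met without a constant-factor loss only in low-dimensional spaces. This paper is about the second requirement.

### 1.1 Related work

Let $\alpha$ be the ratio of the sequential algorithm run on the summary. Ene et al. [19] obtained ratio $10\alpha+3$ for $k$-median in a constant number of rounds. Mazzetto, Pietracaprina and Pucci [24] obtained $\alpha+O(\epsilon)$ for both problems in 3 rounds, with local memory $O(n^{2/3}k^{1/3}(c/\epsilon)^{2D}\log^2n)$ for a constant $c$. For $k$-means, Dandolo et al. [18] lowered the polynomial factor to $\sqrt{nk}$, again with 3 rounds and a factor exponential in $D$.

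Every metric admits cost-preserving coresets of size nearly linear in $k$ [16, 20], and these can be merged along a tree of machines. However, choosing the centers inside such a coreset gives only $2\alpha+\epsilon$ for $k$-median and $4\alpha+\epsilon$ for $k$-means. These are the best earlier dimension-free guarantees we know for constantly many rounds and strongly sublinear local memory. Algorithms whose memory is independent of $k$ need geometric assumptions, and give constant-factor [17] or bi-criteria [8] guarantees.

Sequentially, $k$-median was approximated within $2+\epsilon$ in [9, 14], within $1.9999$ in [10], and within $1+2/e+\epsilon$ in a preprint of OpenAI [27]. When the candidate centers are specified separately, beating $1+2/e$ is NP-hard [22, 27]. For $k$-means, [9] gives $5+\epsilon$, and [2] reports further progress by dual fitting. The algorithms of [9, 10, 27] round the standard linear program (LP) to $k+O(1)$ centers. They then remove the surplus by the reduction of Li and Svensson [23], which enumerates polynomially many instances over all candidates.

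### 1.2 Our contribution

Our main result (Theorem 3.8 and Corollary 3.9) transfers these LP-based ratios to MapReduce in arbitrary metrics, with $O(1/(\epsilon\delta^2))$ rounds and local memory $O(kn^\delta)$, plus the workspace of one sequential call on $k\log^{O(1)}n$ points. For $k$-median the ratio is $1+2/e+\epsilon\approx1.74$. The coreset approach above gives about $3.47$ in polynomial time, and $2+\epsilon$ even with exhaustive search. Our result also allows a separate set of candidate centers.

The analysis of [24] rests on a *centroid set*, a small set containing a $(1+\epsilon)$-approximate solution. With separate candidates in a general metric, a polynomial-time construction of such a set of size $(k\log n)^{O(1)}$ would give a fixed-parameter approximation scheme, which Gap-ETH excludes [15]. We instead select a small set of candidates that preserves the *fractional* optimum. This suffices when a constant number of centers can be spared. Otherwise, we show that an easily computed solution needs only a constant number of changes, and we find suitable replacements with the same selection procedure.

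The main result uses more than three rounds and needs an LP-based sequential algorithm. Our second result (Theorem 3.10) has neither restriction. In doubling dimension $D$, for any sequential $\alpha$-approximation and any fixed $r\ge2$, it gives ratio $\alpha+O(\epsilon)$ in $r$ rounds with local memory $O(n^{1/r}k^{1-1/r}(8/\epsilon)^D\log n)$, without knowing $D$. Unlike the construction of [24], both of ours are randomized.

Several ideas come from earlier work.

- The selection procedure is Clarkson's reweighting [13], with the large multiplier of [5] and an averaging argument in the spirit of [4]. A comparable transfer for submodular maximization is in [7].
- The split according to whether centers can be spared follows [14], and the analysis of cheap clusters follows [6].
- Leaders and radii come from [15], and random classes from color coding [1]. Sequential procedures that repair a nearly correct solution appear in [14, 28].
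- Our second result uses the covering procedure of [24] with random partitions, as in [26].

**Organization of the paper.** Section 2 fixes notation and states the results we use. Section 3 gives the constructions and derives the algorithms in Subsection 3.5. Section 4 concludes.

## 2 Preliminaries

Let $z=1$ for $k$-median and $z=2$ for $k$-means. For a set $X$ with positive integer weights $w$, put
$$\operatorname{cost}(X,S)=\sum_{x\in X}w(x)\,d(x,S)^z .$$
An instance consists of unit-weight *clients* $P$, *candidates* $F$ and an integer $k$. We write $n=\max\{|P|,|F|\}$. A solution is a nonempty $S\subseteq F$ with $|S|\le k$. The problems of [24] are the case $F=P$. The *cluster* of a center is the set of clients nearest to it, with ties broken in a fixed way. For a vector $p$ and an index set $J$, we write $p(J)$ for the sum of the entries indexed by $J$.

**Proposition 2.1.** For $a,b\ge0$ and $\theta\in(0,1]$, we have $(a+b)^z\le(1+\theta)a^z+2\theta^{1-z}b^z$.

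*Proof.* This is clear for $z=1$. For $z=2$, use $2ab\le\theta a^2+b^2/\theta$. ∎

We combine the case $\theta=1$ with the triangle inequality without further mention.

Local search [3, 21] computes, in polynomial time and linear space, a set $T(X)\subseteq X$ of at most $k$ points such that
$$\operatorname{cost}(X,T(X))\le\beta\operatorname{cost}(X,S)$$
for every set $S$ of at most $k$ points of the space. Here $\beta$ is an absolute constant, which includes the factor $2^z$ for restricting the centers to $X$.

**Definition 2.2.** An *assignment program* has $m$ clients and a set $N$ of *columns*. The columns are partitioned into a constant number of *slots* $N_s$ with integer budgets $1\le k_s\le n$. The costs are integers $0\le c_{ij}\le c_{\max}=n^{O(1)}$. For $X\subseteq N$ meeting every slot, $\mathrm{LP}(X)$ is the minimum of $\sum_{i\in X,j}c_{ij}x_{ij}$ subject to
$$\sum_{i\in X}x_{ij}=1,\qquad 0\le x_{ij}\le y_i,\qquad y(X\cap N_s)\le k_s .$$

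The *standard LP* has the single slot $F$ and costs $c_{ij}=w(j)d(i,j)^z$. For a general program and $v\in\mathbb R^m$, define
$$\phi_i(v)=\sum_j\max\{v_j-c_{ij},0\},\qquad g_X(v)=\sum_jv_j-\sum_sk_s\max_{i\in X\cap N_s}\phi_i(v).$$

**Lemma 2.3.** Given access to the costs, a vector $v$ with $g_X(v)\ge\mathrm{LP}(X)-1$ can be computed in polynomial time and $O(|X|+m)$ words. Its entries lie in a grid of $n^{O(1)}$ values that does not depend on $X$.

*Proof.* Dualizing the equality constraints gives $\mathrm{LP}(X)=\max_vg_X(v)$. Raising a negative $v_j$ to $0$ increases $g_X$. Lowering $v_j$ from $c_{\max}+\theta$ to $c_{\max}$ changes $g_X$ by $(\sum_sk_s-1)\theta\ge0$. So the maximum is attained in $[0,c_{\max}]^m$.

The function $g_X$ is concave, and a scan of $X$ gives an integer supergradient of squared norm at most $G=m(\sum_sk_s)^2$. Projected supergradient ascent from $0$ with step $1/G$ visits only vectors whose entries are multiples of $1/G$. By the standard estimate, the best of $L$ iterates is within $mc_{\max}^2G/(2L)+1/2$ of the maximum. Take $L=mc_{\max}^2G$. ∎

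**Definition 2.4.** An *LP-based $\alpha$-approximation with surplus $\kappa$* takes a weighted metric instance with budget $k'$. It returns at most $k'+\kappa$ candidates whose cost is at most $\alpha$ times the value of the standard LP with budget $k'$.

**Theorem 2.5 ([9, 10, 27]).** For every fixed $\epsilon>0$ there are polynomial-time LP-based approximations with constant surplus and ratio

- $1+2/e+\epsilon$ for $k$-median ([27]; see Section 2.2 there for the comparison with the LP);
- $1.9999+\epsilon$ for $k$-median ([10, Section 1.2]);
- $5+\epsilon$ for $k$-means ([9, Sections 4–6]).

These papers use unit weights. Their procedures round a given fractional solution and bound the expected cost of each client separately, so they apply to weighted clients. Taking the best of $O(\log n)$ runs that respect the surplus turns a bound in expectation into one that holds with high probability.

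In the MapReduce model, each round regroups the data among reducers, which we also call machines. The *local memory* bounds the words used by one machine, and the *aggregate memory* bounds their total. A point occupies $O(1)$ words, and a machine can evaluate distances only between points it holds.

Throughout, $\delta\in(0,1)$ and a sufficiently small $\epsilon<1/10$ are fixed, $\alpha$ and the integer $\kappa\ge1$ are constants, and $n$ is large. Constants in $O(\epsilon)$ terms and in round bounds do not depend on $\epsilon,\delta,\kappa$. Constants in size bounds may. The notation $\tilde O$ hides factors $\log^{O(1)}n$, and "with high probability" means with probability $1-O(1/n)$.

## 3 Coreset constructions in MapReduce

Our basic tool extracts a few columns that nearly preserve the value of an assignment program. It receives a set $N^0$ of *base columns* meeting every slot, and an integer $K\ge2$. Let $I=\lceil\epsilon^{-1}\log_K(e|N|)\rceil$. By Lemma 2.3, the pair $(v,\lambda)$ below ranges over a fixed set of $M=n^{O(m)}$ values. Let $\sigma=KI\ln(Mn^3)$.

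> **SelectColumns**$(N,N^0,K)$. Set $\omega(i)=1$ for all $i\in N$, and repeat $I$ times:
>
> 1. Form $X'$ from $N^0$ by adding each column $i$ independently with probability $\min\{1,\sigma\omega(i)/\omega(N)\}$.
> 2. Compute $v$ for $X'$ by Lemma 2.3, and set $\lambda_s=\max_{i\in X'\cap N_s}\phi_i(v)$.
> 3. Call $i\in N_s$ a *violator* if $\phi_i(v)>\lambda_s$. Multiply $\omega(i)$ by $K$ for every violator.
>
> Return the union $X$ of the sets $X'$.

Violators may remain in every iteration. The point of the next lemma is that each column violates rarely, and that the base columns limit the damage when it does.

**Lemma 3.1.** Suppose there are numbers $\psi_j\ge0$ such that every column $i$ has a base column $b(i)$ in its slot with $c_{b(i)j}\le8c_{ij}+\psi_j$ for all $j$. Then, with probability $1-O(n^{-2})$, we have $|X|\le|N^0|+\tilde O(mK)$ and
$$\mathrm{LP}(X)\le(1+8\epsilon)\,\mathrm{LP}(N)+\epsilon\sum_j\psi_j+1 .$$

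*Proof.* The size bound follows from a Chernoff bound.

Fix an iteration. A fixed set of weight above $\omega(N)/(KI)$ is missed by the sample with probability at most $e^{-\sigma/(KI)}=1/(Mn^3)$. There are at most $M$ possible sets of violators, and the actual one is disjoint from $X'$. Hence, except with probability $n^{-3}$, the total weight grows by a factor of at most $1+1/I$. Assume this holds in all iterations. The final weight is then at most $e|N|$, so each column is a violator at most $\log_K(e|N|)\le\epsilon I$ times.

Let $(x,y)$ attain $\mathrm{LP}(N)$, and fix an iteration. Put $i'=b(i)$ if $i$ is a violator, and $i'=i$ otherwise. Base columns are never violators, so for $i\in N_s$,
$$\sum_jx_{ij}(v_j-c_{i'j})\le y_i\,\phi_{i'}(v)\le y_i\lambda_s .$$
Sum over $i$, using $\sum_ix_{ij}=1$, $y(N_s)\le k_s$ and $\lambda_s\ge0$. This gives
$$\mathrm{LP}(X)-1\le g_{X'}(v)\le\sum_{i,j}x_{ij}c_{i'j}\le\mathrm{LP}(N)+\sum_{i\text{ violator}}\ \sum_jx_{ij}(8c_{ij}+\psi_j).$$
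Averaging over the $I$ iterations proves the claim. ∎

**Implementation.** Assume $k\le n^{1-\delta}$, and use $K=\lceil n^{\delta/3}\rceil$ unless stated otherwise. Spread the input over $O(n/(kK^2))$ machines holding $O(kK^2)$ points each, and arrange the machines in a $K$-ary tree. A *sweep* sends $\tilde O(kK)$ words along each edge, from the root down and then back up. It takes $O(1/\delta)$ rounds, local memory $\tilde O(kK^2)=O(kn^\delta)$ and aggregate memory $O(n)$.

In our programs, $m$ and $|N^0|$ are $\tilde O(k)$. A column is a candidate labeled by a slot, and its existence and costs can be determined from that candidate and $\tilde O(k)$ broadcast words. An iteration sums the weights, collects the sample and broadcasts $(v,\lambda)$, which takes $O(1)$ sweeps. Weights are not stored, but recomputed from the earlier broadcasts. Since $I=O(1/(\epsilon\delta))$, any $\log^{O(1)}n$ calls can run together in $O(1/(\epsilon\delta^2))$ rounds within these memory bounds.

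### 3.1 Reducing the clients

Coresets like the following are well known [12, 16, 20]. We include a proof, based on the rings of Chen [12], because we need a linear-space construction that does not access $F$.

**Lemma 3.2.** Let $X$ have total weight at most $n$, and let $\theta\in(0,1)$. In polynomial time and linear space one can sample a weighted subset $X'$ of size $O(k\theta^{-2}\log n)$ and of the same total weight. With probability $1-n^{-3}$, every solution $S$ satisfies
$$|\operatorname{cost}(X',S)-\operatorname{cost}(X,S)|\le\theta\operatorname{cost}(X,S).$$

*Proof.* Let $\Lambda=\operatorname{cost}(X,T(X))$. If $\Lambda=0$, merge coincident points. Otherwise let $\rho(x)$ be the least number $2^i(\Lambda/n)^{1/z}$, with integer $i\ge0$, that is at least $d(x,T(X))$. Then $\sum_xw(x)\rho(x)^z\le5\Lambda$.

Classify the points by nearest center in $T(X)$ and by $\rho$, obtaining $O(k\log n)$ classes. For a parameter $h$, pack each class greedily into groups $g$, each of which is a single point or satisfies $w(g)\rho_g^z\le\Lambda/h$. Two consecutive groups together exceed this threshold, so there are $O(h+k\log n)$ groups. Independently in each group, choose a point with probability proportional to its weight, and give it weight $w(g)$.

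For fixed $S$, the estimate is unbiased. Let $u_g=\min_{x\in g}d(x,S)$. A single point contributes a constant. Any other group contributes a value in an interval of length $w(g)((u_g+2\rho_g)^z-u_g^z)$, whose square is $O(\Lambda/h)\cdot w(g)(u_g^z+\rho_g^z)$. As $\Lambda\le\beta\operatorname{cost}(X,S)$, these squares sum to $O(\operatorname{cost}(X,S)^2/h)$. Hoeffding's inequality bounds the failure probability by $2e^{-\Omega(\theta^2h)}$. Take $h=\Theta(k\theta^{-2}\log n)$ and a union bound over the at most $n^k$ solutions. ∎

The algorithm starts with four steps, which take $O(1)$ sweeps.

1. Apply Lemma 3.2 bottom-up along the tree with $\theta=\epsilon\delta$. The root obtains a weighted set $C$ of $m=O(k\log n)$ clients that preserves all solution costs within $1\pm O(\epsilon)$. Broadcast $C$.
2. Replace each point of $T(C)$ by its nearest candidate, obtaining a solution $T$. Since $d(j,T)\le2d(j,T(C))+d(j,F)$, it is an $O(1)$-approximation for $C$. If its cost is zero, return it.
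3. Scale the distances so that $\operatorname{cost}(C,T)=n^{2z}$, and replace $d$ by the integer metric $\min\{\lceil d\rceil,n^3\}$.
4. For $f\in T$, let $V_f\subseteq C$ be its cluster. Find a candidate $a_f\in F$ minimizing $\operatorname{cost}(V_f,a_f)$. Call $A=\{a_f:f\in T\}$ the *anchor*.

After the scaling, every solution costs $\Omega(n^{2z})$. By Proposition 2.1, rounding up therefore raises its cost by a factor of at most $1+O(\epsilon)$. Truncation does not affect a solution whose new cost is below $n^{3z}$. So it suffices to approximate $(C,F,k)$ in the new metric.

Until the end of Subsection 3.3, $\mathrm{opt}$ denotes the optimal cost of this instance, and $\Gamma=\operatorname{cost}(C,T)$. We have
$$\mathrm{opt}\le\operatorname{cost}(C,A)\le\Gamma=O(\mathrm{opt}),\qquad\epsilon\Gamma\ge1 .$$

### 3.2 A first approach: instances with spare centers

Call the instance *loose* if some solution with at most $k-\kappa$ centers costs at most $\mathrm{opt}+\epsilon\Gamma$.

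If $k>\kappa$, run SelectColumns on the standard LP with budget $k-\kappa$ and base $A$. Then run it again at the root alone, on the columns just returned, with $K=2$. Let $F_1$ be the result.

**Lemma 3.3.** With high probability, $|F_1|=\tilde O(k)$ and, if the instance is loose, $\mathrm{LP}(F_1)\le\mathrm{opt}+O(\epsilon)\Gamma$.

*Proof.* Let $b(i)$ be the point of $A$ nearest to $i$. Then $d(j,b(i))\le2d(j,i)+d(j,A)$. So Lemma 3.1 applies to both runs with $\psi_j=2w(j)d(j,A)^z$, and these numbers sum to at most $2\Gamma$. ∎

On a loose instance, an LP-based algorithm run on $F_1$ thus returns a good solution with at most $k$ centers. On the other instances, the anchor is nearly correct. Put
$$\eta=\epsilon^3/(32\kappa),\qquad t=2\lceil2\kappa+7/\eta\rceil .$$

**Lemma 3.4.** If the instance is not loose, there is a solution $H$ with $\operatorname{cost}(C,H)\le\mathrm{opt}+O(\epsilon)\Gamma$ and $|H\setminus A|,|A\setminus H|\le t/2$.

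*Proof.* If $k\le\kappa+1$, take an optimal solution. Otherwise start from an optimal solution, and delete centers one at a time as long as a deletion costs at most $\epsilon\Gamma/\kappa$. The instance is not loose, so this stops at a set $O$ with $|O|>k-\kappa$ and $\operatorname{cost}(C,O)\le\mathrm{opt}+\epsilon\Gamma\le2\Gamma$.

For $o\in O$, let $J_o$ be its cluster and $\Delta_o=d(o,O\setminus\{o\})$. Call $o$ *cheap* if $\operatorname{cost}(J_o,o)+\operatorname{cost}(J_o,T)\le\eta\Gamma$. At most $3/\eta$ centers are not cheap. Deleting $o$ costs more than $\epsilon\Gamma/\kappa$ and at most $2\operatorname{cost}(J_o,o)+2w(J_o)\Delta_o^z$. For cheap $o$, it follows that $w(J_o)\Delta_o^z\ge\epsilon\Gamma/(4\kappa)$, that is,
$$\eta\Gamma\le\epsilon^2w(J_o)\Delta_o^z/8 .\tag{1}$$
Also $w(J_o)d(o,T)^z\le2\eta\Gamma$, so $d(o,T)\le\epsilon\Delta_o$.

The open balls of radius $\Delta_o/2$ around the centers of $O$ are disjoint. There are at least $k-\kappa-3/\eta$ cheap centers, and the ball of each contains a point of $T$. Hence at most $\kappa+3/\eta$ of these balls contain more than one. Call a cheap $o$ *good* if its ball contains exactly one $f\in T$, and $\operatorname{cost}(V_f,f)\le\eta\Gamma$. At least $k-2\kappa-7/\eta$ centers are good.

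Fix a good $o$, its point $f$, and $a=a_f$. Let $J'=\{j\in C:d(j,o)\le\Delta_o/5\}$. Then $J'\subseteq J_o$. Also $J'\subseteq V_f$, because $1/5+\epsilon<1/2-1/5$. By (1),
$$w(J_o\setminus J')\le25\eta\Gamma/\Delta_o^z\le w(J_o)/2 .$$
Since $\operatorname{cost}(V_f,a)\le\operatorname{cost}(V_f,f)$, we have
$$w(J')\,d(a,o)^z\le2\operatorname{cost}(V_f,a)+2\operatorname{cost}(J_o,o)\le4\eta\Gamma .$$
With (1), this gives $d(a,o)\le\epsilon\Delta_o$. Thus $|d(j,a)-d(j,o)|\le5\epsilon\,d(j,o)$ for every $j\notin J'$.

It follows that $\operatorname{cost}(J_o\setminus J',a)\le(1+O(\epsilon))\operatorname{cost}(J_o\setminus J',o)$. Moreover, $\operatorname{cost}(V_f,a)\le\operatorname{cost}(V_f,o)$ by the choice of $a$, so
$$\operatorname{cost}(J',a)-\operatorname{cost}(J',o)\le\operatorname{cost}(V_f\setminus J',o)-\operatorname{cost}(V_f\setminus J',a)\le O(\epsilon)\operatorname{cost}(V_f,f).$$

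Obtain $H$ from $O$ by replacing each good $o$ with its point $a$. As the balls are disjoint, distinct good centers have distinct points $f$ and distinct points $a$. Summing the last two bounds shows that the cost grows by $O(\epsilon)\Gamma$. Finally, $|H\cap A|\ge k-t/2$ and $|H|,|A|\le k$. ∎

### 3.3 Coreset construction for the remaining instances

There are $k^{\Theta(t)}$ ways to choose the anchor centers to drop, too many to give each its own program. Instead, we make every new center certify that it can replace *some* member of a random class of anchor centers.

For $a\in A$, let $Q_a\subseteq C$ be its cluster under $A$. Let
$$E=\{a\in A:\operatorname{cost}(Q_a,a)>\epsilon^2\Gamma/t\},$$
so that $|E|\le t/\epsilon^2$. A *trial* makes the following random choices at the root.

1. **Pattern.** Choose integers $1\le h\le t$ and $0\le q\le t$. For each $i\le q$, choose a type $e_i\in E\cup\{*\}$, a slot $s_i\le h$ and a price $\mu_i$. The types in $E$ must be distinct. The prices must be nonnegative multiples of $\epsilon\Gamma/t$ with sum at most $7\Gamma$. There are constantly many patterns, and we pick one uniformly.
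2. **Classes.** If $e_i\in E$, set $A_i=\{e_i\}$. Each center of $A\setminus E$ independently joins at most one class $A_i$ of type $*$, each with probability $\epsilon/t$. Let $A_0$ be the set of centers of $A$ in no class.
3. **Leaders.** Define
$$p_j=\begin{cases}w(j)\left(d(j,e_i)+\left\lfloor(\mu_i/w(Q_{e_i}))^{1/z}\right\rfloor\right)^z&\text{if }j\in Q_{e_i}\text{ for some }e_i\in E,\\ w(j)\,d(j,A)^z&\text{otherwise.}\end{cases}$$
These numbers depend only on the pattern, and $p(C)\le2\Gamma+2\sum_i\mu_i\le16\Gamma$. For each $s\le h$, draw a *leader* $\ell_s\in C$ with probability proportional to $p$. Draw a radius $R_s$ uniformly among $0$ and the $O(\log n)$ numbers $\lfloor(1+\epsilon)^i\rfloor\le2n^3$.

The trial defines a program with $h$ slots of budget one. Slot $N_s$ contains the candidates $g$ such that

- $d(g,\ell_s)\le R_s$, and
- for every $i$ with $s_i=s$, some *witness* $a\in A_i$ satisfies $w(Q_a)\,d(a,g)^z\le\mu_i$.

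The costs are $c_{gj}=\min\{\pi_j,\,w(j)d(j,g)^z\}$, where
$$\pi_j=\min\Big\{p_j,\ \ w(j)\,d(j,A_0)^z,\ \ \min_s w(j)\,(d(j,\ell_s)+R_s)^z\Big\}$$
and $d(j,\emptyset)=\infty$.

One sweep finds an arbitrary base column in each slot. If a slot is empty, the trial is discarded. Otherwise we run SelectColumns. Lemma 3.1 applies with $\psi_j=\pi_j$, since no cost of client $j$ exceeds $\pi_j$. We perform $\Theta(\log^{t+1}n)$ independent trials in parallel, and let $F_2$ be the set of all candidates returned. With high probability $|F_2|=\tilde O(kK)$.

For the analysis, assume that the instance is not loose, and take $H$ from Lemma 3.4. For small $\epsilon$ it costs at most $2\Gamma$. Let $U$ consist of the centers of $A\setminus H$, together with the nearest center in $H$ of each of them whenever that center lies in $A$. Let $B=H\setminus(A\setminus U)$. Then
$$H=(A\setminus U)\sqcup B,\qquad|U|,|B|\le t,\qquad d(u,H)=d(u,B)\ \text{ for all }u\in U .$$
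If $B$ is empty then $H=A$, so assume it is not. Enumerate $U=\{u_1,u_2,\dots\}$ and $B=\{o_1,o_2,\dots\}$. Call a trial *lucky* if the following conditions hold.

- **(a)** We have $q=|U|$ and $h=|B|$. For each $i$, we have $u_i\in A_i$ and $d(u_i,o_{s_i})=d(u_i,H)$, and $\mu_i$ is $w(Q_{u_i})d(u_i,H)^z$ rounded up to a multiple of $\epsilon\Gamma/t$.
- **(b)** For each $s$, $d(\ell_s,o_s)\le R_s\le(1+\epsilon)d(\ell_s,o_s)$.
- **(c)** There is $Y\subseteq C$ with $p(Y)\le33\epsilon\Gamma$ such that, for each $j\notin Y$, the center of $j$ in $H$ either lies in $A_0$ or is some $o_s$ with $d(\ell_s,o_s)\le d(j,o_s)$.

**Lemma 3.5.** A trial is lucky with probability $\Omega(\log^{-t}n)$.

*Proof.* The prices required by (a) sum to at most $2\operatorname{cost}(C,A)+2\operatorname{cost}(C,H)+\epsilon\Gamma\le7\Gamma$. So the required pattern is available, with $e_i=u_i$ if $u_i\in E$ and $e_i=*$ otherwise. Given this pattern, all $u_i$ join their classes with probability at least $(\epsilon/t)^t$. Thus (a) has constant probability, and we condition on it.

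Each center of $A\setminus U$ lies outside $A_0$ with probability at most $\epsilon$. Put into $Y$ the clusters under $H$ of those that do. By Markov's inequality, their $p$-mass is at most $32\epsilon\Gamma$ with probability at least $1/2$.

Now consider the cluster of $o_s$ under $H$. If its $p$-mass is below $\epsilon\Gamma/t$, put it into $Y$. Otherwise sort it by distance from $o_s$, and take the shortest prefix of $p$-mass at least $\epsilon\Gamma/t$. Put this prefix, except for its last client, into $Y$. The leader $\ell_s$ falls in the prefix with probability at least $\epsilon/(16t)$, and then all clients of the cluster outside $Y$ satisfy (c). These additions to $Y$ have total $p$-mass at most $\epsilon\Gamma$.

Finally, distances are integers in $[0,n^3]$, so each radius satisfies (b) with probability $\Omega(1/\log n)$. ∎

Let $\gamma_z=1+(3^z-1)/e$. Call a solution a *repair* if it has the form $(A\setminus A')\cup G$ with $G\subseteq F_2$ and $|A'|,|G|\le t$.

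**Lemma 3.6.** If the instance is not loose, then with high probability some repair costs at most $\gamma_z\,\mathrm{opt}+O(\epsilon)\Gamma$.

*Proof.* If $B$ is empty, $A$ itself works. Otherwise some trial is lucky with high probability. Let $X$ be the set of columns it returns.

*The value of the program.* Let $Z$ be the union of the clusters $Q_{u_i}$ with $e_i=*$, and let $W=\operatorname{cost}(C\setminus Z,H)$. Note that $p(Z)\le\epsilon^2\Gamma$. By (a) and (b), $o_s\in N_s$ for each $s$.

Take $j\notin Y\cup Z$. If its center in $H$ lies in $A_0$, then $\pi_j\le w(j)d(j,H)^z$. Otherwise its center is some $o_s$, and (b) and (c) give $d(j,\ell_s)+R_s\le(3+\epsilon)d(j,o_s)$. In both cases,
$$\min_sc_{o_sj}\le w(j)d(j,H)^z,\qquad\pi_j\le(3+\epsilon)^zw(j)d(j,H)^z .$$
For $j\in Y\cup Z$, both quantities are at most $p_j$. Summing over the clients and applying Lemma 3.1, we get
$$\mathrm{LP}(X)\le W+O(\epsilon)\Gamma,\qquad\pi(C)\le3^zW+O(\epsilon)\Gamma .\tag{2}$$

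*Choosing the new centers.* Let $(x,y)$ attain $\mathrm{LP}(X)$, and increase $y$ until every slot has mass one. Independently draw one column $g_s$ from each slot according to $y$. Fix a client $j$, and let $\xi(\theta)=\sum_{g:\,c_{gj}\le\theta}x_{gj}\in[0,1]$. Since $x_{gj}\le y_g$, independence and convexity give
$$\Pr\Big[\min_sc_{g_sj}>\theta\Big]\le e^{-\xi(\theta)}\le\frac1e+\Big(1-\frac1e\Big)(1-\xi(\theta)).$$
Integrate over $\theta\in[0,\pi_j]$ and sum over $j$. By (2), some outcome $G=\{g_1,\dots,g_h\}$ satisfies
$$\sum_j\min_sc_{g_sj}\le\frac{\pi(C)}e+\Big(1-\frac1e\Big)\mathrm{LP}(X)\le\gamma_zW+O(\epsilon)\Gamma .\tag{3}$$

*Dropping centers.* For each $i\le q$, let $a_i\in A_i$ be a witness for $g_{s_i}$. Put $S=(A\setminus\{a_1,\dots,a_q\})\cup G$. The classes are disjoint, so $|S|\le|A|-|U|+|B|\le k$, and $S$ is a repair.

Suppose that $j$ lies in no cluster $Q_{a_i}$ with $e_i=*$. Then either its anchor center is still in $S$, or that center is some $e_i\in E$ and lies within distance $\lfloor(\mu_i/w(Q_{e_i}))^{1/z}\rfloor$ of $G$. Either way, $w(j)d(j,S)^z\le p_j$. Furthermore, $A_0\cup G\subseteq S$ and $d(g_s,\ell_s)\le R_s$. Hence $w(j)d(j,S)^z\le\min_sc_{g_sj}$, and (3) pays for all such clients.

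If $e_i=*$, then neither $a_i$ nor $u_i$ is in $E$. Two applications of Proposition 2.1 with $\theta=\epsilon$ give
$$\operatorname{cost}(Q_{a_i},S)\le(1+\epsilon)\mu_i+2\epsilon\Gamma/t,\qquad\mu_i\le(1+\epsilon)\operatorname{cost}(Q_{u_i},H)+3\epsilon\Gamma/t .$$
So the remaining clients cost at most $\operatorname{cost}(Z,H)+O(\epsilon)\Gamma$. Altogether,
$$\operatorname{cost}(C,S)\le\gamma_zW+\operatorname{cost}(Z,H)+O(\epsilon)\Gamma\le\gamma_z\operatorname{cost}(C,H)+O(\epsilon)\Gamma ,$$
and Lemma 3.4 completes the proof. ∎

### 3.4 Coreset construction in doubling spaces

This subsection is independent of the previous ones. Here $F=P$, the metric has doubling dimension $D$, and $O$ is an optimal solution for $P$, with cost $\mathrm{opt}$ and clusters $P_o$. Fix an integer $r\ge2$. Hidden constants may depend on $r$, but not on $\epsilon$ or $D$.

For a weighted set $X$ and a set $T$, let $R=\max_{x\in X}d(x,T)/n$. The procedure CoverWithBalls [24, Lemma 3.1 and Theorem 3.3], with its parameters rescaled, moves each $x\in X$ to a point of $X$ at distance at most $\epsilon\max\{R,d(x,T)\}$. It leaves $O(|T|(8/\epsilon)^D\log n)$ distinct points and does not use $D$. We write $\mathrm{Cover}(X,T)$ for the result, adding the weights of merged points. The *cost of a movement* is the weighted sum of the $z$-th powers of the displacements.

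Take a complete tree with $r$ levels and arity $b=\lceil(n/k)^{1/r}\rceil$, with the leaves at level 1. Every point of $P$ sends a *client copy* and a *candidate copy* to two independent, uniformly random leaves.

In round $i<r$, each node $\nu$ of level $i$ holds weighted sets $X_\nu$ and $Y_\nu$, which stem from the client copies and the candidate copies respectively. Let $T_\nu$ be the union of $T(X_\nu)$, $T(Y_\nu)$ and the $k$ points of $Y_\nu$ farthest from $T(Y_\nu)$ (all of $Y_\nu$ if it has fewer). The node sends $\mathrm{Cover}(X_\nu,T(X_\nu))$ and $\mathrm{Cover}(Y_\nu,T_\nu)$ to its parent, which takes unions. Let $P^*$ be the weighted union of the two sets that reach the root.

**Lemma 3.7.** The set $P^*$ arises from two copies of $P$ by a movement of cost $O(\epsilon^z)\,\mathrm{opt}$. With probability at least $0.995$, it contains a solution whose cost on $P$ is at most $(1+O(\epsilon))\,\mathrm{opt}$.

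*Proof.* Let $P_\nu$ and $P'_\nu$ be the sets of points whose client copies and candidate copies, respectively, were sent below $\nu$. The movement that $\nu$ applies to $X_\nu$ costs at most
$$2\epsilon^z\operatorname{cost}(X_\nu,T(X_\nu))\le2\beta\epsilon^z\operatorname{cost}(X_\nu,O),$$
and likewise for $Y_\nu$. By induction on the level, for every outcome of the random choices, $X_\nu$ arises from $P_\nu$ by a movement of cost $O(\epsilon^z)\operatorname{cost}(P_\nu,O)$. The same holds for $Y_\nu$ and $P'_\nu$. This proves the first claim, and it also gives
$$\operatorname{cost}(P_\nu,T(X_\nu))=O(\operatorname{cost}(P_\nu,O)),\qquad\operatorname{cost}(Y_\nu,T(Y_\nu))=O(\operatorname{cost}(P'_\nu,O)).\tag{4}$$

For $o\in O$, let $o^i$ be the position of its candidate copy on arrival at level $i$. We show by induction that
$$\mathbb E\sum_o|P_o|\,d(o,o^i)^z=O(\epsilon^z)\,\mathrm{opt}.\tag{5}$$
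This is trivial for $i=1$. Assume it for some $i<r$. Let $1/p$ be the number of nodes at level $i$, and let $\nu(o)$ be the one holding $o^i$. By (4), every call to Cover has $R^z=O(\mathrm{opt}/n)$. So it suffices to prove
$$\mathbb E\sum_o|P_o|\,d(o^i,T_{\nu(o)})^z=O(\mathrm{opt}).\tag{6}$$

Call a pair $(o,\nu)$ *full* if $|P_o\cap P_\nu|\ge p|P_o|/2$. For a full pair,
$$p\,|P_o|\,d(o,T(X_\nu))^z\le4\sum_{x\in P_o\cap P_\nu}\big(d(x,o)^z+d(x,T(X_\nu))^z\big).$$
By (4), the right-hand sides sum to $O(\mathrm{opt})$ over all full pairs of the level. Fullness and the sets $X_\nu$ depend only on the client copies, while $\nu(o)$ is uniform and independent of them. Hence the centers $o$ with $(o,\nu(o))$ full contribute $O(\mathrm{opt})$ to the expectation of $\sum_o|P_o|d(o,T_{\nu(o)})^z$. By (5), they also contribute $O(\mathrm{opt})$ to (6).

For the other centers, condition on the leaves chosen by the candidate copies. By Chebyshev's inequality, $(o,\nu(o))$ fails to be full with probability at most $4/(p|P_o|)$. Since $T_\nu$ contains the $k$ farthest points, every $y\in Y_\nu$ satisfies
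$$d(y,T_\nu)^z\le\operatorname{cost}(Y_\nu,T(Y_\nu))/k=O(\operatorname{cost}(P'_\nu,O)/k).$$
Finally, $\mathbb E\operatorname{cost}(P'_{\nu(o)},O)=p\cdot\mathrm{opt}$, because $o$ itself costs nothing. So this case contributes $O(\mathrm{opt}/k)$ for each center, which proves (6) and hence (5).

Apply Markov's inequality to (5) with $i=r$, and then Proposition 2.1 with $\theta=\epsilon$. The set $\{o^r:o\in O\}$ is the required solution. ∎

### 3.5 MapReduce algorithms for $k$-median and $k$-means

For an arbitrary metric, the algorithm computes $C$, $A$, $F_1$ and $F_2$ at the root. If $k>\kappa$, the root runs an LP-based algorithm on the clients $C$ and the candidates $F_1$ with budget $k-\kappa$. It also enumerates all repairs, and it returns the cheapest solution found.

**Theorem 3.8.** Let $\mathcal A$ be an LP-based $\alpha$-approximation with constant surplus for $k$-median ($z=1$) or $k$-means ($z=2$). Fix $\delta\in(0,1)$ and a sufficiently small $\epsilon>0$, and let $k\le n^{1-\delta}$. In every metric space, with high probability, the above algorithm returns at most $k$ centers with approximation ratio
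$$\max\{\alpha,\ 1+(3^z-1)/e\}+O(\epsilon).$$
It takes $O(1/(\epsilon\delta^2))$ rounds. Apart from one call to $\mathcal A$ on $\tilde O(k)$ points, it uses local memory $O(kn^\delta)$, aggregate memory $O(n)$ and polynomial time.

*Proof.* If the instance is loose, Lemma 3.3 shows that $\mathcal A$ returns at most $k$ centers of cost at most $\alpha(\mathrm{opt}+O(\epsilon)\Gamma)$. Otherwise Lemma 3.6 applies. We have $\Gamma=O(\mathrm{opt})$, and by Subsection 3.1, returning to the original clients and metric loses a factor $1+O(\epsilon)$.

The computation consists of $O(1)$ sweeps, $\log^{O(1)}n$ parallel calls to SelectColumns, and work at the root. There are $n^{O(t)}$ repairs, and they can be examined one at a time in linear space. The resource bounds follow from the implementation described after Lemma 3.1. ∎

**Corollary 3.9.** Fix $\epsilon,\delta\in(0,1)$ and let $k\le n^{1-\delta}$. In every metric space, $O(1/(\epsilon\delta^2))$ rounds suffice to compute, with high probability, a $(1+2/e+\epsilon)$-approximation for $k$-median and a $(5+\epsilon)$-approximation for $k$-means. The local memory is $O(kn^\delta)$ and the aggregate memory is $O(n)$. All reducers run in polynomial time if the last one gets $(k\log n)^{O(1)}$ extra words, where the exponent may depend on $\epsilon$.

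*Proof.* For the polynomial-time version, combine Theorems 2.5 and 3.8 and rescale $\epsilon$. To avoid the extra words, replace the call to $\mathcal A$ by an exhaustive search over the solutions contained in $F_1$. This takes linear space and finds a solution at least as good. ∎

Only the value $1+2/e$ in the corollary relies on the preprint [27]. With [10] instead, the ratio for $k$-median is $1.9999+\epsilon$.

For doubling spaces, the root of the tree of Subsection 3.4 runs a sequential algorithm on $P^*$ in round $r$.

**Theorem 3.10.** Let $F=P$ lie in a space of doubling dimension $D$, and let $\mathcal A$ be any linear-space $\alpha$-approximation for weighted $k$-median or $k$-means. For every fixed $r\ge2$, with probability at least $0.99$, this $r$-round algorithm returns an $(\alpha+O(\epsilon))$-approximation using linear aggregate memory and local memory
$$O\big(n^{1/r}k^{1-1/r}(8/\epsilon)^D\log n\big).$$
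The algorithm does not need to know $D$.

*Proof.* By Lemma 3.7 and Proposition 2.1, the optimum of the weighted instance $P^*$ is at most $(2+O(\epsilon))\,\mathrm{opt}$. The output $S$ therefore satisfies
$$2\operatorname{cost}(P,S)\le(1+\epsilon)\operatorname{cost}(P^*,S)+O(\epsilon)\,\mathrm{opt}\le(2\alpha+O(\epsilon))\,\mathrm{opt}.$$
A leaf receives at most $2kb$ copies in expectation, so with high probability every leaf receives $O(kb+\log n)$. Any other node receives $O(k(8/\epsilon)^D\log n)$ points from each of its $b$ children. Each level holds at most $2n$ points. ∎

With $r=3$, the factor $n^{2/3}k^{1/3}$ of [24] and the factor $\sqrt{nk}$ of [18] become $n^{1/3}k^{2/3}$. With $r=2$, the factor $\sqrt{nk}$ is reached one round earlier than in [18].

## 4 Conclusions

A constant number of MapReduce rounds suffices to match the best known polynomial-time ratio for $k$-median, with no assumption on the metric. Two features of this result are unavoidable. An algorithm with $O(1)$ rounds, linear aggregate memory and local memory $M_L$ evaluates only $O(nM_L)$ distinct distances. A constant-factor approximation needs $\Omega(nk)$ of them [25], so our memory bound is within a factor $n^\delta$ of the best possible. A deterministic algorithm with $o(n^2)$ evaluations cannot achieve a constant ratio below $4$ even for $1$-median [11], so randomization is necessary.

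We do not know whether the number of rounds in Theorem 3.8 can be made independent of $\epsilon$. For $k$-means we match the LP rounding of [9], but we do not claim to match [2]. Any better LP-based ratio with constant surplus, down to $1+8/e$, would carry over through Theorem 3.8.

## References

1. N. Alon, R. Yuster, U. Zwick. Color-coding. *J. ACM*, 1995.
2. A. Anand et al. Spectral dual fitting for $k$-means. arXiv:2607.14654.
3. V. Arya et al. Local search heuristics for $k$-median and facility location problems. *SIAM J. Comput.*, 2004.
4. S. Assadi. A simple $(1-\epsilon)$-approximation semi-streaming algorithm for maximum (weighted) matching. *SOSA*, 2024.
5. S. Assadi, N. Karpov, Q. Zhang. Distributed and streaming linear programming in low dimensions. *PODS*, 2019.
6. P. Awasthi, A. Blum, O. Sheffet. Stability yields a PTAS for $k$-median and $k$-means clustering. *FOCS*, 2010.
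7. R. Barbosa, A. Ene, H. Nguyen, J. Ward. A new framework for distributed submodular maximization. *FOCS*, 2016.
8. S. Bhore, A. Filtser, E. Oh, H. Shin, H. Singh. Geometric hashing in MPC with applications to clustering and stochastic embeddings. arXiv:2610.21371.
9. J. Byrka, Y. Guo, Y. Hu, S. Li, C. Wan, Z. Wang. $k$-clustering via iterative randomized rounding. arXiv:2604.06046.
10. J. Byrka et al. Iterative randomized rounding for $k$-median in general and Euclidean metrics. arXiv:2610.31229.
11. C.-L. Chang. A lower bound for metric 1-median selection. *J. Comput. Syst. Sci.*, 2017.
12. K. Chen. On coresets for $k$-median and $k$-means clustering in metric and Euclidean spaces and their applications. *SIAM J. Comput.*, 2009.
13. K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 1995.
14. V. Cohen-Addad, F. Grandoni, E. Lee, C. Schwiegelshohn, O. Svensson. A $(2+\epsilon)$-approximation algorithm for metric $k$-median. *STOC*, 2025.
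15. V. Cohen-Addad, A. Gupta, A. Kumar, E. Lee, J. Li. Tight FPT approximations for $k$-median and $k$-means. *ICALP*, 2019.
16. V. Cohen-Addad, D. Saulpic, C. Schwiegelshohn. A new coreset framework for clustering. *STOC*, 2021.
17. A. Czumaj, S. Jiang, Y. Jin, J. Lou, W. Wang. Fully scalable MPC algorithms for Euclidean clustering: constant approximation in constant rounds. arXiv:2604.00954.
18. E. Dandolo, A. Pietracaprina, G. Pucci. Distributed $k$-means with outliers in general metrics. arXiv:2202.08173.
19. A. Ene, S. Im, B. Moseley. Fast clustering using MapReduce. *KDD*, 2011.
20. D. Feldman, M. Langberg. A unified framework for approximating and clustering data. *STOC*, 2011.
21. A. Gupta, K. Tangwongsan. Simpler analyses of local search algorithms for facility location. arXiv:0809.2554.
22. K. Jain, M. Mahdian, A. Saberi. A new greedy approach for facility location problems. *STOC*, 2002.
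23. S. Li, O. Svensson. Approximating $k$-median via pseudo-approximation. *SIAM J. Comput.*, 2016.
24. A. Mazzetto, A. Pietracaprina, G. Pucci. Accurate MapReduce algorithms for $k$-median and $k$-means in general metric spaces. *ISAAC*, 2019. arXiv:1904.12728.
25. R. Mettu, C. G. Plaxton. Optimal time bounds for approximate clustering. *Machine Learning*, 2004.
26. V. Mirrokni, M. Zadimoghaddam. Randomized composable core-sets for distributed submodular maximization. *STOC*, 2015.
27. OpenAI. The approximation threshold for metric $k$-median. Preprint, github.com/openai/math, September 2026.
28. OpenAI. Single-exponential recovery and bounded-price strictness for metric $k$-median. Preprint, github.com/openai/math, September 2026.
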